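\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath}
\usepackage[margin=2cm]{geometry}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{remarks}{Remarks}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{\textit{Proof of #1}}\par\smallskip}

\begin{document}

\title{GARCH-extended models: necessary and sufficient conditions for mixing and geometric ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a GARCH(1,1) type model with an exogenous Markov variable (GARCHX model) is strongly mixing, for an arbitrary law of the innovations. The only obstruction is an arithmetic property of the law of the coefficients, which we call resonance. When the shocks enter multiplicatively, the criterion involves the exogenous process only through its marginal law. We also show that strong mixing forces the volatility to have a density. For an i.i.d.\ exogenous variable, and in particular for the classical models, the mixing coefficients either equal $1/4$ at all lags or decay exponentially. From this we derive necessary and sufficient conditions for absolute regularity and, in the i.i.d.\ case, for geometric ergodicity. Examples and applications complete the paper.
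\end{abstract}

\section{Introduction/Motivation}

Much of the statistical theory for the ARCH model of \cite{Engle}, the GARCH model of \cite{Boll} and their descendants relies on a mixing property. Sufficient conditions for it have been given by \cite{CC}, \cite{Kris}, \cite{FZ} and \cite{MS}, and for general random recursions by \cite{Als}. \cite{NKE} add an exogenous variable to a family which covers most GARCH(1,1) models, and look for conditions that are necessary as well as sufficient. They find them for the existence of moments. For geometric ergodicity, which is their route to mixing, they only give sufficient ones. More recently \cite{LT} have studied how mixing passes from an exogenous process to the Markov chain that it drives. The arguments in this literature rest on a density, an absolutely continuous component or a minorization condition. Some restriction is needed, as the Bernoulli autoregression of \cite{Andrews} shows. To our knowledge the exact restriction has not been identified, even for the standard GARCH(1,1) model.

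In this paper we identify it for the family of \cite{NKE}. For the standard model $\sigma_t^2=\omega+(\beta_1+\alpha_1\varepsilon_{t-1}^2)\sigma_{t-1}^2$ the answer reads as follows. Strong mixing fails if and only if multiplication by the random number $\beta_1+\alpha_1\varepsilon^2$ permutes suitable finite sets of positive integers, up to an arbitrarily small error. In all other cases the process is strongly mixing at an exponential rate. The general model needs one more condition, on the additive coefficient. As a by-product we get a sufficient condition for the stationary law to have a density, a question studied by \cite{AIR} and \cite{Swi}.

The main difficulty is that the random maps which update the volatility do not commute, so that characteristic functions do not factorize. We borrow four tools: the entropy inequality of \cite{Led}, the rising sun lemma of \cite{Riesz}, an exchangeability argument of Hewitt--Savage type and the level set argument of \cite{Nam}. The idea that the translations under which a singular measure is quasi-invariant are arithmetically thin goes back to harmonic analysis, see \cite{HMP}.

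Section 2 introduces the model. Section 3 contains the criterion for strong mixing and section 4 the criteria for absolute regularity and geometric ergodicity. Examples, applications and open questions follow. The proofs are collected in the appendix.

\section{Model}

We consider
\begin{equation}
R_t=\sigma_t\varepsilon_t,\qquad \sigma_t^{\delta}=g(\varepsilon_{t-1})+u(x_{t-1})+c(\varepsilon_{t-1})\sigma_{t-1}^{\delta},
\end{equation}
where $\{\varepsilon_t\}_t$ is the innovation process, $\{x_t\}_t$ is the exogenous process and $g,u,c$ are measurable. With $X_t=\sigma_t^\delta$ this becomes
\begin{equation}
X_t=\Phi_t(X_{t-1}),\qquad \Phi_t(y)=A_ty+B_t,\qquad A_t=c(\varepsilon_{t-1}),\quad B_t=g(\varepsilon_{t-1})+u(x_{t-1}).
\label{eq:sre}
\end{equation}
We never use the sign of $B_t$, so $X_t$ may also stand for $\log\sigma_t^2$. Among the special cases are
\begin{itemize}
\item the \textit{standard GARCHX(1,1)} model, with $g\equiv\omega$ and $c(\varepsilon)=\beta_1+\alpha_1\varepsilon^2$,
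\item the \textit{fGARCH} family of \cite{Hent}, with $g\equiv\omega$ and $c(\varepsilon)=\beta_1+\alpha_1(|\varepsilon-\eta_2|-\eta_1(\varepsilon-\eta_2))^\gamma$, which includes the GJR, threshold and power models,
\item the \textit{exponential GARCHX(1,1)} model, with $c\equiv\beta_1$.
\end{itemize}

The following is assumed throughout.

\begin{assumptions}\label{ass}
\begin{enumerate}
\item The innovations are i.i.d. The exogenous process is a stationary, absolutely regular Markov chain on a Polish space and is independent of the innovations.
\item $A_t>0$, and for some $s\in(0,1]$ we have $EA_t^s<1$, $EA_t^{-s}<\infty$ and $E|B_t|^s<\infty$.
\item The stationary solution $X_t$ is not almost surely a function of $x_t$.
\end{enumerate}
\end{assumptions}

By the first two conditions, $X_t=\sum_{k\ge0}A_t\cdots A_{t-k+1}B_{t-k}$ is the unique stationary solution and $E|X_t|^s<\infty$ \citep[Proposition 3.1]{NKE}. The negative moment exists as soon as $c\geq\beta_1>0$. The third condition only removes degenerate models.

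We denote by $\alpha(n)$ and $\beta(n)$ the strong mixing and absolute regularity coefficients of $\{(X_t,\varepsilon_t,x_t)\}_t$, see \cite{Brad}. They satisfy $\alpha(n)\le1/4$ and $2\alpha(n)\le\beta(n)\le1$. The model is \textit{strongly mixing} if $\alpha(n)\to0$ and \textit{absolutely regular} if $\beta(n)\to0$. Both properties pass to $\{R_t\}_t$.

It is convenient to treat an i.i.d.\ exogenous variable as a part of the noise. We write $B_t=b_t+v_t$, where
\begin{itemize}
\item $z_t=0$, $b_t=B_t$ and $v_t=0$ if $\{x_t\}_t$ is i.i.d.\ (this includes the models without exogenous variable),
\item $z_t=x_t$, $b_t=g(\varepsilon_{t-1})$ and $v_t=u(z_{t-1})$ otherwise.
\end{itemize}
In both cases the pairs $W_t=(A_t,b_t)$ are i.i.d.\ and independent of $\{z_t\}_t$, and $Y_t=(X_t,z_t)$ is a Markov chain. Its coefficients satisfy $\alpha_Y(n)\le\alpha(n)\le\alpha_Y(n-1)$, and likewise for $\beta$. We denote by $\mu_z$ the law of $X_0$ given $z_0=z$, and simply by $\mu$ in the i.i.d.\ case.

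\section{Strong Mixing}

Let $(A,B)$ and $(A',B')$ be independent, both with the law of $(A_1,B_1)$, and set
\[
T=B(1-A')-B'(1-A).
\]
The two compositions of $y\mapsto Ay+B$ and $y\mapsto A'y+B'$ differ by the constant $T$.

\begin{definition}\label{def:res}
The model is called resonant if there is a number $d>0$ with the following property. For every $\eta>0$ there is a finite non-empty set $F$ of positive integers such that
\begin{equation}
\frac1{|F|}\sum_{k\in F}P\Big(\dist(Ak,F)<\eta,\ \ \dist(dTk,\Z)<\eta\Big)>1-\eta .
\label{eq:res}
\end{equation}
\end{definition}

This is a property of the law of a single pair $(A,B)$. Our main result says that it decides whether the model is mixing.

\begin{proposition}\label{prop:main}
Suppose that $c(\varepsilon_t)$ is not constant or that $\{x_t\}_t$ is i.i.d. Then the following assertions are equivalent:
\begin{enumerate}
\item the model is strongly mixing,
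\item $\alpha(n)<1/4$ for some $n$,
\item the model is not resonant.
\end{enumerate}
\end{proposition}

\begin{remarks}
\begin{itemize}
\item If $B$ is constant, as in the classical models, we can take $d=1/|B|$. Then $dT=\pm(A-A')$, and the second condition in \eqref{eq:res} can be dropped.
\item The equivalence of 1 and 2 is a general theorem of \cite{Ros} on Markov chains. Our contribution is their equivalence with 3.
\item The implication $1\Rightarrow3$ also holds for a constant $c$ and a dependent exogenous process, but the converse does not. Take $c\equiv\beta_1$, a discrete non-constant $g(\varepsilon_t)$, i.i.d.\ uniform variables $U_t$, $x_t=(U_t,U_{t-1})$ and $u(x_t)=1+U_t-\beta_1U_{t-1}$. By section 5 this model is not resonant, while $X_t-U_{t-1}$ follows a resonant model.
\end{itemize}
\end{remarks}

The second result shows that strong mixing has two further consequences in this family.

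\begin{proposition}\label{prop:rate}
Suppose that the model is strongly mixing.
\begin{enumerate}
\item Almost surely $\mu_{z_0}$ is absolutely continuous.
\item If $\{x_t\}_t$ is i.i.d., then $\alpha(n)=\mathcal O(\rho^n)$ for some $\rho<1$, and the density of $\mu$ belongs to $L^p(\R)$ for some $p>1$.
\end{enumerate}
\end{proposition}

The proofs are based on five lemmas, for which we need some notation. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities, and $\Phi\nu$ for the image of a measure or density $\nu$ under $\Phi$. If $\xi$ has law $m$, then $m^a$ is the law of $a\xi$. We further set
\[
\e(t)=\exp(2\pi\mathrm it),\qquad G_n=\Phi_n\circ\dots\circ\Phi_1,\qquad \Pi_n=A_1\cdots A_n,\qquad \mathcal G=\sigma(z_0,z_1,W_1).
\]
Given $z_0$, the variable $X_0$ is independent of $(W_t,z_t)_{t\ge1}$. Hence $\Phi_1\mu_{z_0}$ is the law of $X_1$ given $\mathcal G$.

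The first lemma holds for every law of the innovations. The second says that in a mixing model, a weak approximation of $\mu_z$ which transforms in the same way as $\mu_z$ converges in total variation.

\begin{lemma}\label{lem:qi}
Almost surely $\mu_{z_0}$ has no atoms and $\Phi_1\mu_{z_0}\ll\mu_{z_1}$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let the model be strongly mixing. Let $\lambda_{j,z}$ be finite absolutely continuous measures, measurable in $z$, such that
\[
\Delta_j(z)=\sup_y\big|\lambda_{j,z}(-\infty,y]-\mu_z(-\infty,y]\big|
\]
satisfies $E\Delta_j(z_0)\to0$. Suppose that for every $\eta>0$ there is a $\mathcal G$-measurable random continuous function $h:\R\to(0,\infty)$ with
\begin{equation}
E\|\Phi_1\mu_{z_0}-h\mu_{z_1}\|\le\eta\qquad\text{and}\qquad\limsup_jE\|\Phi_1\lambda_{j,z_0}-h\lambda_{j,z_1}\|\le\eta .
\label{eq:equiv}
\end{equation}
Then $E\|\lambda_{j,z_0}-\mu_{z_0}\|\to0$.
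\end{lemma}

The other three lemmas lead from a failure of mixing to resonance. For an affine map $G$ with slope $a$, let $U_G\phi=a^{-1/2}\phi\circ G^{-1}$. This is a unitary operator on $L^2(\R)$. We call a sequence of unit vectors $\phi_j\in L^2(\R)$ \textit{oscillating} if the Fourier transforms $\hat\phi_j(\xi)=\int\phi_j(y)\e(-\xi y)dy$ satisfy $\int_{-L}^L|\hat\phi_j|^2\to0$ for every $L$.

On the state spaces of $W_t$ and $z_t$ we fix increasing sequences of finite partitions, indexed by $l$, which generate the Borel sets. Let $\mathcal C_{n,l}$ be the $\sigma$-field generated by $z_n$ and by the cells of level $l$ that contain $W_t$ and $z_t$, $1\le t\le n$. The symbols $P_z$ and $E_z$ refer to conditioning on $z_0=z$.

\begin{lemma}\label{lem:osc}
If the model is not strongly mixing, then for all $z$ in a set of positive probability there is an oscillating sequence such that, for every $n$,
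\begin{equation}
\lim_{l}\limsup_jE_z\big\|U_{G_n}\phi_j-E_z[U_{G_n}\phi_j\,|\,\mathcal C_{n,l}]\big\|_2^2=0 .
\label{eq:osc}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:folner}
Let $\mathcal Q$ be a finite partition, and let $W_1'=(A_1',b_1')$ be a conditionally independent copy of $W_1$ given its cell. Let $\xi>0$ have law $m$ and let $K$ be uniform on $\{N,\dots,2N-1\}$, with $\xi$, $K$ and $\{W_t\}_t$ independent. Then the law $\bar m$ of $\xi/\Pi_K$ satisfies
\[
E\|\bar m^{A}-\bar m\|\le E\|m^{1/A_1}-m^{1/A_1'}\|+\sqrt{|\mathcal Q|/N}+2/N .
\]
\end{lemma}

\begin{lemma}\label{lem:star}
Suppose that for every $\eta>0$ there are a real number $y$ and a random variable $\zeta>0$ with law $m$, independent of $(A,B)$, such that
\begin{equation}
P(\zeta<1/\eta)\le\eta,\qquad E\|m^A-m\|\le\eta,\qquad E\Big|\e\Big(\zeta\,\frac{Ay+B-y}{A}\Big)-1\Big|\le\eta .
\label{eq:star}
\end{equation}
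Then the model is resonant.
\end{lemma}

\section{Geometric Ergodicity}

The chain $\{Y_t\}_t$ is called geometrically ergodic if its transition laws converge to the stationary law in total variation at an exponential rate, from almost every starting point with respect to that law. This is equivalent to an exponential decay of $\beta(n)$ \citep[Section 3.2]{Brad}.

\begin{definition}
The model is called spread out if for some $n$ the law of $X_n$ given $(Y_0,z_n)$ has, with positive probability, a non-zero absolutely continuous component.
\end{definition}

\begin{proposition}\label{prop:beta}
\begin{enumerate}
\item The model is absolutely regular if and only if it is spread out. Otherwise $\beta(n)=1$ for all $n$.
\item If $\{x_t\}_t$ is i.i.d., the model is geometrically ergodic if and only if it is spread out.
\end{enumerate}
\end{proposition}

That conditions of this kind imply Harris recurrence is classical, see for instance \cite{Als}. The new points are the necessity and the geometric rate without any further assumption. The geometric ergodicity result of \citet[Proposition 4.1]{NKE} is stated without a regularity condition on the law of the noise. Proposition \ref{prop:beta} shows that one is needed.

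\section{Examples}

\subsection{Models that are not resonant}

A random variable $V$ satisfies \textit{Cram\'er's condition} if $\limsup_{\xi\to\infty}|E\e(\xi V)|<1$. It then satisfies $\sup_{|\xi|\ge\xi_0}|E\e(\xi V)|<1$ for every $\xi_0>0$. Each of the following two conditions excludes resonance.

(a) \textit{Some product $\Pi_n$ satisfies Cram\'er's condition.} Suppose that \eqref{eq:res} holds with $\eta\to0$. Let $k_0$ be uniform on $F$ and let $k_i$ be the integer nearest to $A_ik_{i-1}$. For $a>2\eta$, rounding $ak$ is injective on the set of $k$ with $\dist(ak,F)<\eta$. By induction each $k_i$ is therefore asymptotically uniform on $F$, and $\Pi_nk_0-k_n\to0$ in probability. Thus $\max_{k\in F}|E\e(k\Pi_n)|\to1$, which is impossible.

So the standard GARCHX model with $\alpha_1>0$ is strongly mixing whenever $\varepsilon_t^2$ satisfies Cram\'er's condition, for every $u$ and every exogenous process allowed by assumptions \ref{ass}.

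(b) \textit{The variable $u(x_t)$ satisfies Cram\'er's condition.} Indeed $T$ is the sum of $(1-A')u(x)$ and of a term that does not involve $x$, and $P(A'\neq1)>0$. Conditioning on everything except $x$ gives $\sup_{k\ge1}|E\e(dTk)|<1$.

\subsection{Resonant models}

\textit{If $(A,B)$ is discrete, the model is resonant.} In lemma \ref{lem:folner} the first term is at most $2P(A_1\ne A_1')$, which is small for a fine partition. Hence for large $N$ the variable $\zeta=\xi/\Pi_K$ satisfies the second inequality in \eqref{eq:star} for every number $\xi>0$. As $B/(A\Pi_K)$ is discrete, Dirichlet's approximation theorem gives arbitrarily large $\xi$ for which the third holds with $y=0$. Lemma \ref{lem:star} applies.

\textit{A continuous distribution function does not prevent resonance.} Let $B=\omega$ and consider all laws of $A$ on an interval $[\beta_1,\bar a]\subset(0,1)$, with the weak topology. The laws that satisfy \eqref{eq:res} with $d=1/\omega$, a given $\eta$ and some $F$ form an open set. This set is dense because it contains the discrete laws. The atomless laws with full support form a dense $G_\delta$ set, so by Baire's theorem some of them are resonant. Write $A=\beta_1+\alpha_1\varepsilon^2$ with $\alpha_1=EA-\beta_1$ and a symmetric $\varepsilon$. We obtain a standard GARCH(1,1) model with continuously distributed innovations and $\alpha(n)=1/4$ for all $n$.

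\subsection{Strong mixing without absolute regularity}

\cite{Rudin} constructed a compact set $C\subset\R$ that is linearly independent over the rationals and carries a probability measure whose Fourier transform vanishes at infinity. The rational span of $C$ is a null set. Indeed, the span of $C$ with one point removed is a proper $\sigma$-compact subgroup of $\R$, hence null, and countably many of its translates cover the span of $C$.

Take the standard GARCHX model in which $c(\varepsilon_t)$ has finitely many rational values and the $u(x_t)$ are i.i.d.\ with a translate of this measure. By (b) and propositions \ref{prop:main} and \ref{prop:rate}, $\alpha(n)$ decays exponentially. Given $X_0$, the variable $X_n$ lies in finitely many translates of the span. So the model is not spread out, and $\beta(n)=1$ for all $n$.

\section{Applications}

\subsection{Value at risk from one long path}

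\cite{NKE} propose to compute an $h$-day value at risk from the overlapping windows of a single simulated path. This method estimates the stationary loss distribution. Let $\hat p_N$ be the frequency, over $N$ consecutive windows, of any event that depends on $h$ consecutive returns. Bounding the covariances by $1/4$ for overlapping windows and by $\alpha$ for the others gives
\[
N\operatorname{var}(\hat p_N)\le\frac{2h-1}4+2\sum_{n\ge1}\alpha(n).
\]
For a non-resonant model with an i.i.d.\ exogenous variable the series converges, by propositions \ref{prop:main} and \ref{prop:rate}. The error is then of order $\sqrt{h/N}$, uniformly over all events and horizons.

\subsection{Resampled innovations}

Filtered historical simulation and the residual bootstrap draw the innovations from a finite set. If the exogenous variable is absent or discrete, an announcement dummy for example, the simulated model is resonant. So it is not strongly mixing, whatever the parameters and the number of residuals, and its limit theorems have to be obtained by other means. By (b), an i.i.d.\ exogenous term that satisfies Cram\'er's condition restores exponential mixing, however small its coefficient.

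\section{Conclusion and Outlook}

We have given exact criteria for strong mixing and absolute regularity of GARCHX(1,1) models: the absence of resonance for the first, and being spread out for the second. With an i.i.d.\ exogenous variable both properties come with an exponential rate, which also settles geometric ergodicity.

Three questions are left open. We have no rate for a dependent exogenous process. Our negative results concern the process that includes the volatility, and the returns alone may behave better. Finally, the proofs use the order of the real line, so models of higher order need a new argument.

\section{Appendix}

We use two general results on stationary Markov chains that are ergodic and aperiodic. If $\alpha_Y(n)<1/4$ for some $n$, then $\alpha_Y(n)\to0$ (\citealp{Ros}; \citealp[Theorem 3.4]{Brad}). If $\beta_Y(n)<1$ for some $n$, then the chain is Harris recurrent and $\beta_Y(n)\to0$ \citep[Section 3.2]{Brad}. Both apply to $\{Y_t\}_t$, because it is a factor of $\{(\varepsilon_t,x_t)\}_t$ and so is mixing in the sense of ergodic theory.

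We set $\chi=-E\log A\in(0,\infty)$. Let $V$ be an independent variable with a continuous density supported in $[1,2]$, and let $\kappa_i$ be the density of $\exp(-iV)$, $i=1,2,\dots$ For a probability measure $\nu$ and an affine map $G$ with slope $a$,
\begin{equation}
\|G(\nu*\kappa_i)-(G\nu)*\kappa_i\|\le\|\kappa_i^a-\kappa_i\|\longrightarrow0\qquad(i\to\infty),
\label{eq:kernel}
\end{equation}
since multiplication by $a$ shifts $V$ by $-(\log a)/i$.

\proofof{lemma \ref{lem:qi}}

We regard the atoms of a measure $\nu$ as the vector $\nu^{at}=(\nu\{y\})_y$ in $\ell^2(\R)$. The squared norms of $(\Phi_1\mu_{z_0})^{at}$ and $\mu_{z_1}^{at}$ and their inner product all have the expectation $E\mu_{z_1}\{X_1\}$. Hence the two vectors coincide almost surely. By ergodicity, $\mu_{z_0}$ has atoms with probability $0$ or $1$. In the second case let $y(z)$ be the leftmost atom of maximal mass. Then $y(z_1)=\Phi_1(y(z_0))$, so $X_n-y(z_n)=\Pi_n(X_0-y(z_0))\to0$. By stationarity $X_0=y(z_0)$, which is excluded.

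For the second claim we follow the smoothing argument of \cite{Led}. Let $N_t$ be i.i.d.\ standard normal and independent of the model. Let $Z_t$ be the stationary solution of $Z_t=A_tZ_{t-1}+N_t$, and put $X_t^\eta=X_t+\eta Z_t$. Then $X_1^\eta=\Phi_1(X_0^\eta)+\eta N_1$. The conditional differential entropy $H=H(X_0^\eta|z_0)$ is finite, because it is at least the entropy of $\eta N_0$ and $E|X_0^\eta|^s<\infty$. For the relative entropy $KL$ we get
\begin{align*}
E\,KL\big(\law(X_1^\eta|\mathcal G)\,\big\|\,\law(X_1^\eta|z_1)\big)&=H-H(X_1^\eta|\mathcal G)\\
&\le H-H(X_1^\eta|\mathcal G,N_1)=H-(H+E\log A)=\chi .
\end{align*}
As $\eta\to0$, the two conditional laws almost surely converge weakly to $\Phi_1\mu_{z_0}$ and $\mu_{z_1}$. Lower semicontinuity and Fatou's lemma give $E\,KL(\Phi_1\mu_{z_0}\|\mu_{z_1})\le\chi<\infty$, which implies the claim.\hfill$\square$

\proofof{lemma \ref{lem:rigid}}

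We first recall the rising sun lemma. For finite atomless measures $\lambda,\nu$ and $t>0$ put
\[
D(y)=(\lambda-t\nu)(-\infty,y],\qquad O=\{y:\lambda(I)>t\nu(I)\text{ for some }I=[y,y']\}.
\]
The function $y\mapsto\sup_{y'\ge y}D(y')$ is constant on each component of the open set $O$. It equals $D$ outside $O$ and at $+\infty$. Therefore
\begin{equation}
\lambda(O)-t\nu(O)=\sup D\ge0,\qquad\text{and}\qquad\lambda\le t\nu\ \text{ on }\R\setminus O .
\label{eq:sun}
\end{equation}
For $t>1$ let $O_{j,z}(t)$ be this set for $\lambda_{j,z}$ and $\mu_z$. Here $\sup D\le\Delta_j(z)$, so \eqref{eq:sun} yields
\begin{equation}
\mu_z(O_{j,z}(t))\le\frac{1+\Delta_j(z)}t,\qquad
\|\lambda_{j,z}-\mu_z\|\le2(t-1)+2t\,\mu_z(O_{j,z}(t))+3\Delta_j(z).
\label{eq:sun2}
\end{equation}

We claim that for $1<t'<t$
\begin{equation}
P\big(X_0\in O_{j,z_0}(t),\ X_1\notin O_{j,z_1}(t')\big)\longrightarrow0 .
\label{eq:inv}
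\end{equation}
Choose $\theta>0$ with $(t-\theta)/(1+\theta)>t'$, and take $\eta$ and $h$ as in \eqref{eq:equiv}. Put $\nu=\Phi_1\mu_{z_0}$ and
\[
\Xi_j=|\Phi_1\lambda_{j,z_0}-h\lambda_{j,z_1}|+|\nu-h\mu_{z_1}| .
\]
Since $X_1$ has law $\nu$ given $\mathcal G$, \eqref{eq:sun} shows that outside an event of probability at most $E\|\Xi_j\|/\theta$ we have $\Xi_j(I)\le\theta\nu(I)$ for all intervals $I=[X_1,y']$.

If $X_0\in O_{j,z_0}(t)$, one of these intervals satisfies $\Phi_1\lambda_{j,z_0}(I)>t\nu(I)$. This forces $(t-1)\nu(I)\le2\Delta_j(z_0)$. Almost surely $\nu[X_1,X_1+r]>0$ for all $r>0$, so the length of $I$ tends to zero in probability. Outside the exceptional event,
\[
\int_Ih\,d\lambda_{j,z_1}>(t-\theta)\nu(I)\ge\frac{t-\theta}{1+\theta}\int_Ih\,d\mu_{z_1}.
\]
As $h$ is continuous and positive at $X_1$, this gives $\lambda_{j,z_1}(I)>t'\mu_{z_1}(I)$ once $I$ is short. So the limit superior in \eqref{eq:inv} is at most $2\eta/\theta$. Since $\eta$ is arbitrary, the claim follows.

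Applying \eqref{eq:inv} $n$ times with intermediate thresholds gives $P(X_0\in O_{j,z_0}(t),\,X_n\notin O_{j,z_n}(t'))\to0$. With the first inequality in \eqref{eq:sun2} we obtain
\[
(1-1/t')\limsup_jP(X_0\in O_{j,z_0}(t))\le\alpha_Y(n)\qquad\text{for every }n .
\]
Hence $E\mu_{z_0}(O_{j,z_0}(t))\to0$. We conclude with the second inequality in \eqref{eq:sun2} and $t\downarrow1$.\hfill$\square$

\proofof{lemma \ref{lem:osc}}

Let $G_n'$ be a conditionally independent copy of $G_n$ given $\mathcal C_{n,l}$. The expectation in \eqref{eq:osc} equals $\frac12E_z\|U_{G_n}\phi_j-U_{G_n'}\phi_j\|_2^2$. For almost every $z$ and every probability measure $\nu\ll\mu_z$ we have
\begin{equation}
\lim_lE_z\|G_n\nu-G_n'\nu\|=0 .
\label{eq:lusin}
\end{equation}
Indeed, by lemma \ref{lem:qi}, given $z_n$ the measure $G_n\nu$ is a bounded random element of the separable space $L^1(\mu_{z_n})$, and the martingale convergence theorem applies. So it suffices to find $\nu\ll\mu_z$, a constant $C$ and an oscillating sequence such that, for all $n$ and $l$,
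\begin{equation}
\limsup_jE_z\|U_{G_n}\phi_j-U_{G_n'}\phi_j\|_2^2\le C\,E_z\|G_n\nu-G_n'\nu\| .
\label{eq:suff}
\end{equation}

\textit{Case 1: with positive probability $\mu_z$ has a singular part.} Let $\nu$ be this part, normalized, and let $\phi_j=(\nu*\kappa_j)^{1/2}$. Then \eqref{eq:suff} follows from \eqref{eq:kernel} and the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$. Let $M$ be a compact null set with $\nu(M)>1-\eta$. On $M+[0,\exp(-j)]$, whose Lebesgue measure tends to zero, the $L^1$ norm of $\phi_j$ tends to zero. Outside this set its squared $L^2$ norm is at most $\eta$. So the sequence is oscillating.

\textit{Case 2: $\mu_z$ has a density $f_z$ for almost every $z$.} The numbers
\[
\gamma_n=\sup\big\{\|E[\psi(Y_0)|Y_n]\|_{L^2}:\ |\psi|\le1,\ E\psi(Y_0)=0\big\}\ \ge\ \alpha_Y(n)
\]
decrease to some $\gamma>0$. Choose $\psi_j$ which attains $\gamma_{2j}$ up to $1/j$, and put $\theta_{j,n}(Y_n)=E[\psi_j(Y_{-j})|Y_n]$. This is a reverse martingale in $n$, whose norm lies in $[\gamma-1/j,\gamma_j]$ for $0\le n\le j$. Therefore
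\begin{equation}
E\theta_{j,0}(Y_0)^2\to\gamma^2,\qquad E|\theta_{j,0}(Y_0)-\theta_{j,n}(Y_n)|^2\to0\quad\text{for every }n .
\label{eq:theta}
\end{equation}
For a bounded Lipschitz function $w$ we also have
\begin{equation}
E\big|E[\theta_{j,0}(Y_0)w(X_0)|z_0]\big|=\sup_{|\tilde w|\le1}E[\psi_j(Y_{-j})w(X_0)\tilde w(z_0)]\longrightarrow0 .
\label{eq:weak}
\end{equation}
To see this, replace $X_0$ by $\Phi_0\circ\dots\circ\Phi_{1-N}(0)$. The error is small for large $N$, uniformly in $j$ and $\tilde w$. After the replacement the expectation is at most $4\|w\|_\infty$ times the strong mixing coefficient of $\{z_t\}_t$ at lag $j-N$.

We pass to a subsequence along which the second limit in \eqref{eq:theta} and the limit \eqref{eq:weak} hold conditionally on $z_0=z$, for almost every $z$, all $n$ and a countable dense set of compactly supported $w$. By Fatou's lemma, $\limsup_jE_z\theta_{j,0}(Y_0)^2>0$ with positive probability. For such a $z$ we pass to a further subsequence on which these numbers are bounded below, and let $\phi_j$ be $\theta_{j,0}(\cdot,z)\sqrt{f_z}$, normalized.

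This sequence tends weakly to zero and is dominated by a multiple of $\sqrt{f_z}$. After restriction to a bounded interval, its Fourier transforms tend to zero boundedly. So it is oscillating. Finally,
\[
E_z\big\|U_{G_n}\big(\theta_{j,0}(\cdot,z)\sqrt{f_z}\big)-\theta_{j,n}(\cdot,z_n)\sqrt{G_nf_z}\big\|_2^2=E_z|\theta_{j,0}(Y_0)-\theta_{j,n}(Y_n)|^2\longrightarrow0,
\]
and the same holds for $G_n'$. Since $|\theta_{j,n}|\le1$, we get \eqref{eq:suff} with $\nu=\mu_z$.\hfill$\square$

\proofof{lemma \ref{lem:folner}}

Let $m_k$ be the law of $\xi/\Pi_k$, and let $m_{k+1,Q}$ be the law of $\xi/\Pi_{k+1}$ given $W_1\in Q$. Multiplications commute, and averaging does not increase the norm. So if $Q_1$ is the cell of $W_1$,
\[
E\|m_k^{1/A_1}-m_{k+1,Q_1}\|\le E\|m_k^{1/A_1}-m_k^{1/A_1'}\|\le E\|m^{1/A_1}-m^{1/A_1'}\| .
\]
Let $p_Q=P(W_1\in Q)$, and let $\hat p_Q$ be the frequency of $Q$ among $W_1,\dots,W_{k+1}$. By exchangeability, $p_Q\,m_{k+1,Q}(\cdot)=E[\hat p_Q;\,\xi/\Pi_{k+1}\in\cdot\,]$. Hence
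\[
\sum_Qp_Q\|m_{k+1,Q}-m_{k+1}\|\le\sum_QE|\hat p_Q-p_Q|\le\sqrt{|\mathcal Q|/(k+1)} .
\]
We add the two bounds and average over $N\le k<2N$. The average of the $m_{k+1}$ is within $2/N$ of $\bar m$, and $\|\bar m^{1/a}-\bar m\|=\|\bar m^a-\bar m\|$.\hfill$\square$

\proofof{lemma \ref{lem:star}}

Put $M=Ay+B-y$ and $M'=A'y+B'-y$. Then $T=M-A'M-M'+AM'$. Replacing $\zeta$ by $A\zeta$ or by $AA'\zeta$ changes its joint law with $(A,B,A',B')$ by at most $\eta$ or $2\eta$. So \eqref{eq:star} gives $E|\e(\zeta M)-1|\le3\eta$ and $E|\e(\zeta A'M)-1|\le5\eta$, and thus $E|\e(\zeta T)-1|\le16\eta$.

We have $P(T\ne0)>0$. Otherwise a value $(a',b')$ of $(A',B')$ with $a'<1$ would give the constant solution $X_t=b'/(1-a')$. Let $\zeta_j$ correspond to $\eta=2^{-j}$. As the errors are summable, there is a number $T_0\neq0$ with $E|\e(\zeta_jT_0)-1|\to0$. We put $d=1/|T_0|$ and replace $\zeta_j$ by $|T_0|\zeta_j$. Then $\zeta_j\to\infty$ in probability, and the distances of $\zeta_j$, $A\zeta_j$ and $dT\zeta_j$ from $\Z$ tend to zero in probability.

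Let $[\cdot]$ denote the nearest integer. Set $w_j(k)=P([\zeta_j]=k)$ for $k\ge1$ and $w_j(0)=0$. Now fix $\eta\in(0,1)$. Given $(A,T)$, we call an integer $k\ge1$ good if
\[
|Ak-[Ak]|<\eta\min(1,A/2)\qquad\text{and}\qquad\dist(dTk,\Z)<\eta .
\]
The map $k\mapsto[Ak]$ is injective on the good integers. With probability tending to one, $[\zeta_j]$ is good and $[A[\zeta_j]]=[A\zeta_j]$. The conditional law of $[A\zeta_j]$ differs from $w_j$ by $o(1)$ in mean. Consequently
\[
E\sum_{k\text{ good}}\min\big(w_j(k),w_j([Ak])\big)\longrightarrow1 .
\]
In terms of the finite sets $F_r=\{k:w_j(k)>r\}$, the left side equals
\[
\int_0^1E\,\#\{k\in F_r:\ k\text{ good},\ [Ak]\in F_r\}\,dr ,
\]
while $\int_0^1|F_r|\,dr\le1$. So for large $j$ one of the sets $F_r$ is non-empty and satisfies \eqref{eq:res}.\hfill$\square$

\proofof{proposition \ref{prop:rate}}

\textit{Part 1.} By lemma \ref{lem:qi}, $\Phi_1\mu_{z_0}$ has a jointly measurable density with respect to $\mu_{z_1}$. We approximate it in $L^1$ by a $\mathcal G$-measurable choice $h$ among finitely many Lipschitz functions with values in a compact subset of $(0,\infty)$. In this way the first inequality in \eqref{eq:equiv} holds. We have $\|(h\mu_{z_1})*\kappa_i-h(\mu_{z_1}*\kappa_i)\|\le\operatorname{Lip}(h)\exp(-i)$. Together with \eqref{eq:kernel} this gives the second inequality for $f_{i,z}=\mu_z*\kappa_i$. These measures converge weakly to the atomless $\mu_z$, so their distribution functions converge uniformly. Lemma \ref{lem:rigid} yields
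\begin{equation}
E\|f_{i,z_0}-\mu_{z_0}\|\longrightarrow0 ,
\label{eq:ac}
\end{equation}
and so $\mu_{z_0}$ is almost surely absolutely continuous.

\textit{Part 2.} Let $f$ be the density of $\mu$ and $q$ the standard Cauchy density. We write $\Phi=\Phi_1$, with coefficients $(A,B)$, and $\mathcal L\psi=E\,\Phi\psi$. The function
\[
\Lambda(\Phi,y)=\frac{\Phi q(y)}{q(y)}=\frac{A(1+y^2)}{A^2+(y-B)^2}
\]
is jointly continuous for $y\in\R\cup\{\infty\}$, with value $A$ at $\infty$. It is bounded by $D=(1+A^2+B^2)/A$, and $ED^{s/4}<\infty$. For $p>1$ put $\tau=1-1/p$, and let $\mathcal B_p$ be the space of complex functions with finite norm
\[
\|\psi\|_{(p)}=\Big(\int|\psi|^pq^{1-p}\Big)^{1/p}\ \ge\ \|\psi\| .
\]
We have $\|\Phi\psi\|_{(p)}\le D^\tau\|\psi\|_{(p)}$, so $\mathcal L$ is bounded on $\mathcal B_p$ for $\tau\le s/4$. It preserves the closed subspace $\mathcal B_p^0$ of functions with integral zero.

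It suffices to show that for some such $p$ the spectral radius of $\mathcal L$ on $\mathcal B_p^0$ is less than one. Then $\sum_n\mathcal L^n(\mathcal Lq-q)$ converges in $\mathcal B_p$, and so $f=\lim\mathcal L^nq\in\mathcal B_p\subset L^p$. Moreover, for some $\rho<1$,
\[
\alpha_Y(n)\le\sup_{M}\big\|\mathcal L^n\big((1_M-\mu(M))f\big)\big\|=\mathcal O(\rho^n).
\]

Suppose instead that the radius is at least one along a sequence $\tau=\tau_j\downarrow0$. A spectral point of maximal modulus is an approximate eigenvalue. So there are $\psi_j\in\mathcal B_p^0$ and $\omega_j\in\mathbb C$ with
\[
\|\psi_j\|_{(p)}=1,\qquad1\le|\omega_j|\le ED^\tau,\qquad\|\mathcal L\psi_j-\omega_j\psi_j\|_{(p)}\le\tau^2 .
\]
The function $\lambda_j=|\psi_j|^pq^{1-p}$ is a probability density, and $|\psi_j|=\lambda_j^{1-\tau}q^\tau$. We multiply the inequality $|\psi_j|\le\mathcal L|\psi_j|+|\mathcal L\psi_j-\omega_j\psi_j|$ by $(\lambda_j/q)^\tau$. With H\"older's inequality for the last term we get
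\begin{equation}
\lambda_j\le E\big[(\Phi\lambda_j)^{1-\tau}(\Lambda\lambda_j)^\tau\big]+r_j,\qquad\|r_j\|\le\tau^2 .
\label{eq:key}
\end{equation}
The expectation is at most $E[D^\tau(\Phi\lambda_j+\tau\lambda_j)]$, and therefore $\|\mathcal L\lambda_j-\lambda_j\|\to0$. Along a subsequence, $\lambda_j$ thus converges weakly on $\R\cup\{\infty\}$ to an invariant law. This law has the form $\lambda=\vartheta\mu+(1-\vartheta)\delta_\infty$.

Let $Z_j$ have density $\Phi\lambda_j$ given $\Phi$, and put $\zeta_j=\lambda_j(Z_j)/\Phi\lambda_j(Z_j)$. For bounded continuous $w\ge0$,
\begin{equation}
E[w(\Phi,Z_j)\zeta_j]\le E\int w(\Phi,y)\lambda_j(y)dy .
\label{eq:test}
\end{equation}
In particular $E\zeta_j\le1$. Along a further subsequence, $(\Phi,Z_j,\zeta_j)$ converges in law to some $(\Phi,Z,\zeta)$, where $Z$ has law $\Phi\lambda$ given $\Phi$. Passing to the limit in \eqref{eq:test} gives $E[\zeta|\Phi,Z]\le\zeta^*$, where $\zeta^*=f(Z)/\Phi f(Z)$ if $Z$ is finite and $\zeta^*=1$ if $Z=\infty$.

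Integrating \eqref{eq:key} gives $E(\zeta_j\Lambda(\Phi,Z_j))^\tau\ge1-\tau^2$. By Lyapunov's inequality, for fixed $r>0$ and large $j$,
\[
E(\zeta_j\Lambda(\Phi,Z_j))^r\ge(1-\tau^2)^{r/\tau}\longrightarrow1 .
\]
For $r\le s/16$ these variables are bounded in $L^2$, so $E(\zeta\Lambda)^r\ge1$, where now $\Lambda=\Lambda(\Phi,Z)$. Letting $r\downarrow0$ we obtain $E\log(\zeta\Lambda)\ge0$.

Given $Z=\infty$, the variable $\log(\zeta^*\Lambda)=\log A$ has mean $-\chi$. Given that $Z$ is finite, it has the law of $\log(f/q)(X_1)-\log(f/q)(X_0)$. This is a difference of two identically distributed variables. Its positive part is integrable, since $E\zeta^*\le1$ and $\Lambda\le D$. So its mean is zero, as one sees by truncating both terms. Altogether
\[
0\le E\log(\zeta/\zeta^*)-(1-\vartheta)\chi\qquad\text{and}\qquad E(\zeta/\zeta^*)\le1 .
\]
This forces $\vartheta=1$ and $\zeta=\zeta^*$ almost surely. In particular $\lambda_j\to\mu$ weakly on $\R$.

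By lemma \ref{lem:qi} there is a bounded continuous $h=h(\Phi,y)>0$ with $E\|\Phi f-hf\|\le\eta$. We have $E\int h\lambda_j\to E\int hf$ and
\[
E\|(\Phi\lambda_j-h\lambda_j)^+\|=E\big(1-h(\Phi,Z_j)\zeta_j\big)^+\longrightarrow E\big(1-h(\Phi,Z)\zeta^*\big)^+=E\|(\Phi f-hf)^+\| .
\]
Hence \eqref{eq:equiv} holds, and lemma \ref{lem:rigid} gives $\lambda_j\to f$ in $L^1$. Since $|\psi_j|=\lambda_j^{1-\tau}q^\tau\le\lambda_j+\tau q$, also $|\psi_j|\to f$ in $L^1$. So up to an error that vanishes in $L^1$, $\psi_j$ is the product of $f$ and a function of modulus at most one, and $\int\psi_j=0$. The covariance inequality, applied to the real and imaginary parts, gives $\limsup_j\|\mathcal L^n\psi_j\|\le8\alpha_Y(n)$. But $\|\mathcal L^n\psi_j-\omega_j^n\psi_j\|\to0$ and $|\omega_j|\ge1$. Thus $\alpha_Y(n)\ge1/8$ for all $n$, a contradiction.\hfill$\square$

\proofof{proposition \ref{prop:main}}

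The equivalence of 1 and 2 is Rosenblatt's theorem quoted above.

\medskip
$1\Rightarrow3$. Suppose that the model is both strongly mixing and resonant, and let $F_j$ satisfy \eqref{eq:res} with $\eta_j=2^{-j}$. As the errors are summable, there is a value $(a',b')$ of $(A',B')$ with $a'<1$, conditionally on which the left side of \eqref{eq:res} tends to one. The process $d((1-a')X_t-b')$ solves \eqref{eq:sre} with $B_t$ replaced by $d(B_t(1-a')-b'(1-A_t))$. After this change of variable, the set
\[
F_j'=\{k\in F_j:\ \dist(A_1k,F_j)<\eta_j,\ \dist(B_1k,\Z)<\eta_j\}
\]
satisfies $|F_j'|/|F_j|\to1$ in probability.

\textit{Step 1: an almost invariant function.} Let $\Theta_j(y)=|F_j|^{-1/2}\sum_{k\in F_j}\e(ky)$. For every bounded interval $J$,
\begin{equation}
\|\Theta_j\circ\Phi_1-\Theta_j\|_{L^2(J)}\longrightarrow0\quad\text{in probability.}
\label{eq:Theta}
\end{equation}
Indeed, if $A_1>2\eta_j$, the nearest integer map $k\mapsto[A_1k]$ is an injection of $F_j'$ into $F_j$. For $k\in F_j'$ we have $\e(k\Phi_1(y))=\e([A_1k]y)\,\e(r_k+r_k'y)$ with $|r_k|,|r_k'|<\eta_j$. We expand $\e(r_k+r_k'y)-1$ in powers of $y$ and apply Parseval's identity to each power. This shows that dropping the last factor costs $\mathcal O(\eta_j)$ in $L^2(J)$. By Parseval's identity again, the unmatched terms of each of the two sums have squared norm at most $(|J|+1+1/A_1)(1-|F_j'|/|F_j|)$.

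\textit{Step 2: almost invariant densities.} For $w\in\{0,1,\mathrm i\}$ put $\rho_j=|\Theta_j+w|^2/(1+|w|^2)$. These functions have period one and mean one. By \eqref{eq:Theta}, $\rho_j\circ\Phi_1-\rho_j\to0$ in $L^1(J)$, in probability. So every vague limit point $\lambda$ of $\rho_j(y)dy$ is periodic with mass one per period, and satisfies $\lambda(I)=a\lambda(\Phi^{-1}I)$ for some affine $\Phi$ with slope $a<1$. For an interval $I$ this gives $\lambda(I)=a^n\lambda(\Phi^{-n}I)=|I|+\mathcal O(a^n)$. Thus $\rho_j(y)dy$ converges vaguely to Lebesgue measure. It follows that $\int\rho_j\psi\to\int\psi$ for every continuous $\psi$ with $\sum_{n\in\Z}\sup_{[n,n+1]}|\psi|<\infty$.

\textit{Step 3: the contradiction.} Take $f_{i,z}$ and $h$ from the proof of proposition \ref{prop:rate}, part 1. For fixed $i$ the functions $f_{i,z}$ have the above summability, uniformly in $z$. Moreover
\[
\|\Phi_1(\rho_jf_{i,z_0})-h\rho_jf_{i,z_1}\|\le\int|\rho_j-\rho_j\circ\Phi_1|\,f_{i,z_0}+\int\rho_j\,|\Phi_1f_{i,z_0}-hf_{i,z_1}| .
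\]
The left side is bounded by a constant that depends only on $i$ and $h$. As $j\to\infty$, the right side tends in probability to $\|\Phi_1f_{i,z_0}-hf_{i,z_1}\|$. Also, the distribution function of $\rho_jf_{i,z}$ tends uniformly to that of $f_{i,z}$. Only countably many $h$ are needed. So if $j(i)$ grows fast enough, the measures $\rho_{j(i)}f_{i,z}$ satisfy the hypotheses of lemma \ref{lem:rigid}, for all three values of $w$.

With \eqref{eq:ac} we get $E\int|\rho_{j(i)}-1|f_{i,z_0}\to0$. Hence the random variable $\Theta=\Theta_{j(i)}(X_0+\exp(-iV))$ satisfies
\[
|\Theta|^2\to1,\qquad|\Theta+1|^2\to2,\qquad|\Theta+\mathrm i|^2\to2\qquad\text{in probability.}
\]
So its real and imaginary parts tend to zero while its modulus tends to one. This is impossible.

\medskip
$3\Rightarrow1$. Suppose that the model is not strongly mixing. We verify the hypothesis of lemma \ref{lem:star}. Take $z$ and $\phi_j$ from lemma \ref{lem:osc}. By absolute regularity we may assume that the law of $z_k$ under $P_z$ tends to the stationary law in total variation. We write $a_{l,j}\approx0$ if $\lim_l\limsup_ja_{l,j}=0$. Let $\xi_j$ be the absolute value of an independent variable with density $|\hat\phi_j|^2$, and let $m_j$ be its law. Then $\xi_j\to\infty$ in probability.

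We call $(W_t',z_t')_{t\le n}$ a \textit{twin} of $(W_t,z_t)_{t\le n}$ if it has the same law under $P_z$, the same cells of level $l$ and the same $z_n$. For any choice of twins, \eqref{eq:osc} gives $E_z\|U_{G_n}\phi_j-U_{G_n'}\phi_j\|_2^2\approx0$. Taking $n=1$ and comparing the moduli of the Fourier transforms, we obtain
\begin{equation}
E\|m_j^{1/A_1}-m_j^{1/A_1'}\|\approx0 .
\label{eq:L1}
\end{equation}

For $w=(a,b)$ and $\tilde w=(\tilde a,\tilde b)$ put
\[
S(w,\tilde w,v)=(\tilde a-1)(b+v)-(a-1)(\tilde b+v),\qquad S_k=S(W_{k+1},W_{k+2},v_{k+1}).
\]
Let $k+2\le n$, and let $\tilde G_n$ be obtained from $G_n$ by exchanging $W_{k+1}$ and $W_{k+2}$. A direct computation gives $G_n=\tilde G_n+\Sigma_k$ with $\Sigma_k=S_k\Pi_n/\Pi_{k+2}$. The translates of $U_{\tilde G_n}\phi_j$ by $\Sigma_k$ and by $\Sigma_k'$ therefore differ in norm by at most
\[
\|U_{G_n}\phi_j-U_{G_n'}\phi_j\|_2+\|U_{\tilde G_n'}\phi_j-U_{\tilde G_n}\phi_j\|_2 .
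\]
The exchange preserves the law and maps twins to twins. So Plancherel's theorem gives
\begin{equation}
E_z\big|\e\big(\xi_j(\Sigma_k-\Sigma_k')/\Pi_n\big)-1\big|\approx0 .
\label{eq:L2}
\end{equation}
We also note that for $w'=(a',b')$ with $a'\ne a$,
\begin{equation}
S(w,\tilde w,v)-S(w',\tilde w,v)=(a'-a)(\tilde ay+\tilde b+v-y),\qquad y=\frac{b-b'}{a'-a}.
\label{eq:comm}
\end{equation}
Now fix $\eta>0$, and let $K$ be as in lemma \ref{lem:folner}.

\textit{Case 1: the law of $A$ has a continuous part, of mass $p_0>0$.} By \eqref{eq:L1} and lemma \ref{lem:folner} we can choose $N$ such that the law of $\xi_j/\Pi_K$ satisfies the second inequality in \eqref{eq:star} for all large $j$. We take $N$ so large that under $P_z$ the law of $z_k$ is within $\eta$ of the stationary law for $k\ge N$.

We apply \eqref{eq:L2} with $n=k+2$, using the twin in which only $W_{k+1}$ is redrawn, independently within its cell. The pair $(W_{k+1},W_{k+1}')$ is independent of the other variables, and its law does not depend on $k$. Averaging over $N\le k<2N$ gives $EJ_j(W_1,W_1')\approx0$, where
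\[
J_j(w,w')=E_z\Big|\e\Big(\xi_j\,\frac{S(w,W_{K+2},v_{K+1})-S(w',W_{K+2},v_{K+1})}{\Pi_K\,a\,A_{K+2}}\Big)-1\Big| .
\]
Choose $l$ with $\limsup_jEJ_j(W_1,W_1')<\eta p_0/2$. At every level $P(A_1'\ne A_1)\ge p_0$, so there is $\theta>0$ with $P(|A_1'/A_1-1|\ge\theta)\ge p_0/2$. For every large $j$ we therefore find $w,w'$ with $|a'/a-1|\ge\theta$ and $J_j(w,w')<\eta$. Put
\[
\zeta=|a'/a-1|\,\xi_j/\Pi_K .
\]
The first inequality in \eqref{eq:star} holds for large $j$, and the second is not affected by the constant factor. The joint law of $\zeta$ and $(A_{K+2},b_{K+2}+v_{K+1})$ is within $\eta$ of that of $\zeta$ and an independent $(A,B)$. So by \eqref{eq:comm} the third inequality holds with $3\eta$.

\textit{Case 2: $A$ is discrete.} We take twins that are conditionally independent given $\mathcal C_{n,l}$. For fixed $n$, the probability that $A_t'=A_t$ for all $t\le n$ tends to one as $l\to\infty$. By lemma \ref{lem:folner}, for large $N$ the law of $\xi/\Pi_K$ satisfies the second inequality in \eqref{eq:star} for every number $\xi>0$. By absolute regularity we can choose such an $N$, and then $n>2N$, so that under $P_z$ the law of $z_k$ given $z_n$ is in mean within $\eta$ of the stationary law for $N\le k<2N$.

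Put $H_\xi=\e(\xi S_K/\Pi_{K+2})$. By \eqref{eq:L2} there are a level $l$ and a sequence of numbers $\xi\to\infty$ with
\[
E_z\big|H_\xi-E_z[H_\xi|K,\mathcal C_{n,l}]\big|<\eta .
\]
By Fatou's lemma and Markov's inequality we can fix a value of $z_n$ with two properties. Conditionally on it, this expectation is below $3\eta$ along a subsequence. Also, the conditional law of $(K,z_K)$ is within $3\eta$ of the product of the law of $K$ and the stationary law.

With $z_n$ fixed, the conditional expectations are bounded functions on a finite set. By compactness two of them differ by less than $\eta$, for numbers $\xi<\xi'$ that are as far apart as we wish. Then $E_z[\,|H_{\xi'-\xi}-1|\,|\,z_n]<7\eta$. Put $\zeta_0=(\xi'-\xi)/\Pi_K$. Let $W=(A,b)$, $\tilde W=(\tilde A,\tilde b)$ and $v$ have the stationary laws of $W_1$, $W_1$ and $v_1$, and be independent of each other and of $\zeta_0$. We obtain $E|\e(\zeta_0S(W,\tilde W,v)/(A\tilde A))-1|\le13\eta$. Replacing $\zeta_0$ by $A\zeta_0$ gives
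\[
E\big|\e\big(\zeta_0S(W,\tilde W,v)/\tilde A\big)-1\big|\le15\eta .
\]

Suppose that $A$ has two atoms $a\ne a'$. Then there are values $w,w'$ of $W$ with these slopes for which the conditional expectation is at most $C\eta$, where $C$ depends only on the masses of the two atoms. By \eqref{eq:comm}, $\zeta=|a'-a|\zeta_0$ satisfies \eqref{eq:star} with $2C\eta$.

If $A=a$ is constant, then $a<1$, and $v=0$ by hypothesis. Here $S(w,\tilde w,0)=(1-a)(ay+\tilde b-y)$ with $y=b/(1-a)$. So $\zeta=(1-a)\zeta_0$ satisfies \eqref{eq:star} with $15\eta$, for a suitable value $w$.

In all cases lemma \ref{lem:star} shows that the model is resonant.\hfill$\square$

\proofof{proposition \ref{prop:beta}}

\textit{Part 1.} Suppose that $\beta(n)<1$ for some $n$. Then $\beta(n)\to0$, so the model is strongly mixing. By proposition \ref{prop:rate} the law of $Y_n$ is absolutely continuous with respect to $dy\otimes\law(z_n)$. If the model were not spread out, the law of $Y_n$ given $Y_0$ would almost surely be carried by a Borel set whose sections in $y$ are all null sets. This would give $\beta_Y(n)=1$ for all $n$, a contradiction.

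Conversely, suppose that the absolutely continuous part of $\law(X_n|Y_0,z_n)$ has mean mass $p_0>0$. For $N>n$, the variable $X_N$ is the image of $X_n$ under an affine map. Given $(Y_0,z_n)$, this map and $z_N$ are jointly independent of $X_n$. So the absolutely continuous part of $\law(X_N|Y_0,z_N)$ has mean mass at least $p_0$.

The part of $\law(Y_0,z_N)$ that is singular to the product of the marginals has mass at most the absolute regularity coefficient of $\{z_t\}_t$ at lag $N$. This is less than $p_0$ for large $N$. Hence $\law(Y_0,Y_N)$ dominates a non-zero measure that is absolutely continuous with respect to $\law(Y_0)\otimes(dy\otimes\law(z_N))$. Such a measure is also absolutely continuous with respect to the product of its own two marginals. Therefore $\beta_Y(N)<1$, and the model is absolutely regular.

\textit{Part 2.} The necessity follows from part 1. If the model is spread out, $\{X_t\}_t$ is an aperiodic positive Harris chain on a set of full measure. So there are a set $C$ with $\mu(C)>0$, an integer $n_0$ and $\eta>0$ such that $P^{n_0}(y,\cdot)\ge\eta\,\mu(\cdot\cap C)$ for $y\in C$ \citep[Section 5.2]{MT}. Such a chain is geometrically ergodic on a set of full measure as soon as $\int_CP^n(y,C)\mu(dy)$ converges at an exponential rate. This is a consequence of Kendall's renewal theorem \citep[Theorem 15.4.3]{MT}. By proposition \ref{prop:rate},
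\[
\Big|\int_CP^n(y,C)\mu(dy)-\mu(C)^2\Big|\le\alpha(n)=\mathcal O(\rho^n),
\]
which completes the proof.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Alsmeyer(2003)]{Als} Alsmeyer, G. (2003). On the Harris recurrence of iterated random Lipschitz functions and related convergence rate results. \textit{J. Theoret. Probab.} 16, 217--247.

\bibitem[Alsmeyer et al.(2009)]{AIR} Alsmeyer, G., Iksanov, A., R\"osler, U. (2009). On distributional properties of perpetuities. \textit{J. Theoret. Probab.} 22, 666--682.

\bibitem[Andrews(1984)]{Andrews} Andrews, D.W.K. (1984). Non-strong mixing autoregressive processes. \textit{J. Appl. Probab.} 21, 930--934.

\bibitem[Bollerslev(1986)]{Boll} Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \textit{J. Econometrics} 31, 307--327.

\bibitem[Bradley(2005)]{Brad} Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \textit{Probab. Surveys} 2, 107--144.

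\bibitem[Carrasco and Chen(2002)]{CC} Carrasco, M., Chen, X. (2002). Mixing and moment properties of various GARCH and stochastic volatility models. \textit{Econometric Theory} 18, 17--39.

\bibitem[Engle(1982)]{Engle} Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \textit{Econometrica} 50, 987--1007.

\bibitem[Francq and Zako\"ian(2006)]{FZ} Francq, C., Zako\"ian, J.-M. (2006). Mixing properties of a general class of GARCH(1,1) models without moment assumptions on the observed process. \textit{Econometric Theory} 22, 815--834.

\bibitem[Hentschel(1995)]{Hent} Hentschel, L. (1995). All in the family: nesting symmetric and asymmetric GARCH models. \textit{J. Financial Econ.} 39, 71--104.

\bibitem[Host et al.(1991)]{HMP} Host, B., M\'ela, J.-F., Parreau, F. (1991). Non singular transformations and spectral analysis of measures. \textit{Bull. Soc. Math. France} 119, 33--90.

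\bibitem[Kristensen(2005)]{Kris} Kristensen, D. (2005). Geometric ergodicity of a class of Markov chains with applications to time series models. Working paper.

\bibitem[Ledrappier(1984)]{Led} Ledrappier, F. (1984). Quelques propri\'et\'es des exposants caract\'eristiques. \textit{Lecture Notes in Math.} 1097, 305--396. Springer.

\bibitem[Lovas and Truquet(2025)]{LT} Lovas, A., Truquet, L. (2025). Mixing properties of some Markov chains models in random environments. arXiv:2509.16118.

\bibitem[Meitz and Saikkonen(2008)]{MS} Meitz, M., Saikkonen, P. (2008). Ergodicity, mixing, and existence of moments of a class of Markov models with applications to GARCH and ACD models. \textit{Econometric Theory} 24, 1291--1320.

\bibitem[Meyn and Tweedie(1993)]{MT} Meyn, S.P., Tweedie, R.L. (1993). \textit{Markov Chains and Stochastic Stability}. Springer.

\bibitem[Namioka(1964)]{Nam} Namioka, I. (1964). F{\o}lner's conditions for amenable semi-groups. \textit{Math. Scand.} 15, 18--28.

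\bibitem[Nzouankeu Nana et al.(2013)]{NKE} Nzouankeu Nana, G.-A., Korn, R., Erlwein-Sayer, C. (2013). GARCH-extended models: theoretical properties and applications. arXiv:1307.6685.

\bibitem[Riesz(1932)]{Riesz} Riesz, F. (1932). Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood. \textit{J. London Math. Soc.} 7, 10--13.

\bibitem[Rosenblatt(1972)]{Ros} Rosenblatt, M. (1972). Uniform ergodicity and strong mixing. \textit{Z. Wahrsch. verw. Gebiete} 24, 79--84.

\bibitem[Rudin(1960)]{Rudin} Rudin, W. (1960). Fourier--Stieltjes transforms of measures on independent sets. \textit{Bull. Amer. Math. Soc.} 66, 199--202.

\bibitem[\'Swi\c{a}tkowski(2017)]{Swi} \'Swi\c{a}tkowski, W. (2017). Absolute continuity of solutions to the affine stochastic equation. \textit{Colloq. Math.} 149, no.~1.

\end{thebibliography}

\end{document}
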